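# The Fixpoint of Interval Propagation for IEEE 754 Addition and Subtraction in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint solvers for floating-point programs narrow the intervals of their variables by applying filtering algorithms until nothing changes. Even with optimal filters, the number of passes can be exponential in the word length. We show that, for every system of additions, subtractions and order comparisons, the limit of this process can be computed exactly in polynomial time. The limit in question is that of optimal inverse projections combined with the standard direct projection. The binary formats are part of the input and may be mixed, and each operation has its own set of possible rounding modes. Subnormals, signed zeros, infinities and overflow are treated exactly; domains do not contain NaNs. As consequences, we obtain polynomial algorithms for the satisfiability of rounded octagonal constraints, and for interval analysis without widening of additive programs whose guards compare variables with constants. We also show that deciding whether the limit is nonempty becomes NP-complete after either of two small changes: filtering the result of each addition optimally as well, or allowing multiplication by 2.

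## 1 Introduction

Interval-based verification of floating-point programs rests on *filtering algorithms*. Given a constraint $x=y\boxplus z$, a *direct projection* narrows the interval of $x$, and *inverse projections* narrow those of $y$ and $z$. Bagnara, Bagnara, Biselli, Chiari and Gori [3] give such projections for the four arithmetic operations and for arbitrary sets of rounding modes. They close by observing that repeated passes may be needed, and they propose optimal filters as the next goal.

A solver, however, needs the common fixpoint of the filters of a whole system. Several features of IEEE 754 arithmetic stand in the way of computing it directly:

1. Rounding can stop a cycle of deductions that would run forever on the reals, so linear programming does not give the exact answer.
2. The spacing of the values of a variable depends on the exponent at which its bound will settle, and there are exponentially many exponents.
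3. Both operands of a sum may shrink, so the problem is not one of shortest paths.
4. Ties to even, uncertain rounding modes and special values all affect the limit.

We overcome these difficulties for addition and subtraction.

### 1.1 Slow Convergence

The following binary64 system, under round-to-nearest, asks whether a nonnegative $x$ can absorb an increment:
$$y=x\boxplus 1,\qquad y\le x .$$
It has no solution on the reals. Its least floating-point solution is $x=2^{53}$. Starting from $x\ge0$, each pass raises the lower bound of $x$ by 1, so about $2^{53}$ passes are needed. Better filters do not help, because each constraint is already handled optimally.

### 1.2 Related Work

#### 1.2.1 Floating-Point Filtering

Projections for floating-point constraints were developed in [3, 4, 7, 19]. Optimal operand bounds are known for a single addition [2, 12], and for a single multiplication of normal binary numbers [1]. For systems, solvers supplement intervals with difference-bound matrices [18] or Taylor models [17]. To our knowledge, no polynomial algorithm was known for the exact fixpoint of a system of floating-point additions, even when every addition has a constant operand.

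#### 1.2.2 Integer Propagation

The closest work is that of Bordeaux, Katsirelos, Narodytska and Vardi [6]. Using a theorem of Lagarias [14], they prove that the fixpoint problem for integer linear inequalities is NP-complete. They also show that it is polynomial for unit coefficients, because no rounding then occurs. Floating-point sums have unit coefficients, but they do round.

Difference constraints on fixed grids whose steps divide one another are tractable, as shown by Pitchanathan, Cohen, Zinenko and Grosser [20]; see also [8]. Our Proposition 2 is a variant of that result which accommodates ties to even.

#### 1.2.3 Program Analysis

Integer interval equations with guards against constants can be solved in polynomial time without widening [15, 21]. Newton's method for program equations, which repeatedly solves a linearized system, is studied in [9, 13]. We use the same linearization. Rounded addition is not associative, so the convergence results of those papers do not apply, and we give a different argument.

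### 1.3 Contribution

Throughout, the binary formats are part of the input and domains exclude NaNs. We prove the following.

1. For any system of additions, subtractions and order comparisons, the fixpoint of the standard direct projection and the optimal inverse projections is computable in polynomial time (Theorem 3). This is the main result.
2. Satisfiability is polynomial if every sum has a constant operand or is only required to lie in a given interval (Theorem 4).
3. Least solutions of floating-point interval equations with addition, subtraction and guards against constants are computable in polynomial time (Theorem 5).
4. If the endpoints of each result interval must also be attainable, the fixpoint problem is NP-complete, already for round-to-nearest additions in one format (Theorem 6).
5. The fixpoint problem of item 1 becomes NP-complete if multiplication by 2 is allowed (Theorem 7). This adapts the argument of [6].

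### 1.4 Plan of the Paper

Section 2 defines the problem, and Section 3 restates it in terms of monotone rules on bounds. Section 4 solves such rules on uniform grids. Section 5 lifts the solution to floating-point formats. Section 6 gives the applications, Section 7 the hardness results, and Section 8 concludes. One proof is deferred to Appendix A.

## 2 Preliminaries

**Definition 1 (Formats.)** A format $\mathbb F$ is given by integers $p\ge2$ and $e_{\min}\le e_{\max}$. It consists of $\pm0$, $\pm\infty$ and the numbers $\pm M2^{e+1-p}$, for integers $0<M<2^p$ and $e_{\min}\le e\le e_{\max}$. Its least and greatest positive finite numbers are $f_{\min}$ and $f_{\max}$. The order $\preccurlyeq$ is the numerical order refined by $-0\prec+0$. Intervals, hulls, minima, maxima and the predecessor function $\operatorname{pred}$ refer to this order.

The rounding modes are $\downarrow$, $\uparrow$, $0$ and $\mathrm n$: downward, upward, toward zero, and to nearest with ties to even. We write $[s]_r$ for the rounding of a nonzero real $s$, and $y\boxplus_r z$ for the IEEE 754 sum. When the exact sum is zero, two zeros of equal sign give that zero. In all other such cases the result is $-0$ if $r={\downarrow}$, and $+0$ otherwise. The pairs $(+\infty,-\infty)$ and $(-\infty,+\infty)$ give NaN and are called *invalid*.

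**Definition 2 (Additive systems.)** An *additive system* has finitely many variables, each with a format and an initial interval. Its constraints have the forms
$$x=y\boxplus_S z\qquad\text{and}\qquad y\lhd z .$$
Here $x,y,z$ are variables or negated variables, $S$ is a nonempty set of rounding modes, and $\lhd$ is one of $\le$, $<$, $\preccurlyeq$. The first constraint holds if $(y,z)$ is valid and $x=y\boxplus_r z$ for some $r\in S$, the sum being rounded to the format of $x$.

Subtraction is addition of a negated operand. An equality is a pair of comparisons, and a constant is a variable with a singleton interval. Numbers are written with $p$ significand bits and an exponent in binary. Thus "polynomial" means polynomial in the number of variables, the number of constraints and the word length.

A *box* assigns a nonempty interval to each variable. We write $X=[x_\ell,x_u]$ for the interval of $x$, and likewise for other letters. A value in one position of a constraint is *supported* if it extends to a solution of that constraint within the intervals of the other positions. As in [3], positions are treated independently, even when they hold the same variable.

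**Definition 3 (Quiescence and hull consistency.)** A box is *quiescent* if:

- **(Q1)** both endpoints of each operand of each sum or comparison are supported;
- **(Q2)** for each sum, $X$ is contained in the hull of $\{\,y\boxplus_r z \mid (y,z)\in Y\times Z\text{ valid},\ r\in S\,\}$.

It is *hull consistent* (2B-consistent [16]) if both endpoints of the result of each sum are also supported.

The direct projection of [3] intersects $X$ with the hull in (Q2). An optimal inverse projection shrinks an operand interval to the hull of its supported values. These operators are monotone and contracting, and their common fixpoints are the quiescent boxes. Iterating them from a box $B$ therefore yields the largest quiescent box $Q(B)\subseteq B$. If there is none, some interval becomes empty, and we write $Q(B)=\varnothing$.

A solution is a quiescent box consisting of one point, so $Q(B)$ contains every solution in $B$. Moreover, $Q(B)$ is at least as tight as the outcome of any number of passes that combine this direct projection with correct inverse projections.

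**Example 1.** For a sum in precision $p$, take $Y=[2^p+2,\,2^p+6]$, $Z=[-2^p-4,\,-2^p]$ and $X=[1,3]$. This box is quiescent. It is not hull consistent, because every possible sum is even.

## 3 From Constraints to Rules on Bounds

Fix $S$ and the format of the result, and put
$$\operatorname{lo}(y,z)=\min_{r\in S}\,y\boxplus_r z,\qquad \operatorname{hi}(y,z)=\max_{r\in S}\,y\boxplus_r z .$$
On invalid pairs, put $\operatorname{lo}=+\infty$ and $\operatorname{hi}=-\infty$, as in the tables of [3]. Both functions are then nondecreasing in each argument. On a valid pair their values are equal or adjacent. Hence, for a valid pair,
$$y\boxplus_r z\in X\text{ for some }r\in S\iff \operatorname{lo}(y,z)\preccurlyeq x_u\ \text{ and }\ x_\ell\preccurlyeq \operatorname{hi}(y,z).\tag{1}$$

**Proposition 1 (Quiescence in terms of endpoints.)** *A box is quiescent if and only if each comparison satisfies $\underline{y_u}\lhd z_u$ and $y_\ell\lhd\underline{z_\ell}$, and each sum satisfies*
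$$\underline{x_u}\preccurlyeq\operatorname{hi}(y_u,z_u),\qquad \operatorname{lo}(y_\ell,z_\ell)\preccurlyeq\underline{x_\ell},\tag{2}$$
$$\operatorname{lo}(\underline{y_u},z_\ell)\preccurlyeq x_u,\qquad x_\ell\preccurlyeq\operatorname{hi}(\underline{y_\ell},z_u),\tag{3}$$
$$(\underline{y_u},z_u)\ne(+\infty,-\infty),\qquad(\underline{y_\ell},z_\ell)\ne(-\infty,+\infty),\tag{4}$$
*as well as (3) and (4) with $y$ and $z$ exchanged.*

The underlining marks the bound that each condition restricts.

*Proof.* The claim for comparisons is immediate. For a sum, (Q2) and monotonicity give (2). If $(x,y_u,z)$ supports $y_u$, then
$$\operatorname{lo}(y_u,z_\ell)\preccurlyeq\operatorname{lo}(y_u,z)\preccurlyeq x\preccurlyeq x_u .$$
Also, $y_u=+\infty$ has no support if $Z=\{-\infty\}$. The other conditions follow symmetrically.

Conversely, (4) and its exchanged form make $(y_u,z_u)$ and $(y_\ell,z_\ell)$ valid, so (2) gives (Q2). By (3) and its exchanged form,
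$$\operatorname{lo}(y_u,z_\ell)\preccurlyeq x_u\quad\text{and}\quad x_\ell\preccurlyeq\operatorname{hi}(y_u,z_\ell).$$
If $(y_u,z_\ell)$ is valid, it supports $y_u$ by (1). If it is invalid, these inequalities force $X=[-\infty,+\infty]$, and the valid pair $(y_u,z_u)$ supports $y_u$. The other three endpoints are treated alike. ∎

**Definition 4 (Tests and rules.)** A *test* on $t_1,t_2,t_3$ is one of
$$-t_1\preccurlyeq f(t_2,t_3),\qquad f(-t_2,-t_3)\preccurlyeq t_1,\qquad -t_1\lhd t_2,\qquad \text{false},$$
where $f\in\{\operatorname{lo},\operatorname{hi}\}$ rounds to the format of $t_1$. It may be put in disjunction with conditions $t_h\succcurlyeq c$, for constants $c$ in the format of $t_h$.

Let $\xi_1,\dots,\xi_n$ be floating-point unknowns. A *rule with head $i$* is obtained from a test by substituting $-\xi_i$ for one argument and $\xi_j,\xi_k$ for the other two. The indices need not be distinct.

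Vectors are ordered componentwise, and $\vee$ denotes their componentwise maximum. A true test stays true when an argument increases. This gives the following property.

**(J)** *If $\xi$ satisfies a rule with head $i$, then so does every $\xi'\succcurlyeq\xi$ with $\xi'_i=\xi_i$.*

By (J), the solutions of a set of rules are closed under $\vee$. So if there is a solution below a vector $b$, there is a greatest one.

For an additive system, take as unknowns $v_u$ and $-v_\ell$ for each variable $v$. Every condition of Proposition 1 is then a rule whose head is the underlined bound. For instance, the first condition of (4) reads "$-y_u\succcurlyeq-f_{\max}$ or $z_u\succcurlyeq-f_{\max}$".

Inclusion in $B$ takes the form $\xi\preccurlyeq b$, and nonemptiness of the intervals is preserved when $\xi$ increases. Therefore the greatest solution below $b$ describes $Q(B)$ if it exists and its intervals are nonempty. Otherwise $Q(B)=\varnothing$.

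## 4 Rules on Uniform Grids

We first solve an integer problem that will model the rules while no exponent changes.

**Definition 5 (Ramps and grid systems.)** Let $g\ge1$ be a power of two. A *ramp* on $g\mathbb Z$ is a nondecreasing map $\alpha\colon g\mathbb Z\to\mathbb Z$ with $\alpha(t+2g)=\alpha(t)+2g$. It is specified by $\alpha(0)$ and $\alpha(g)$.

A *grid system* has unknowns $\xi_i\in g_i\mathbb Z$, for $1\le i\le n$, with each $g_i$ a power of two. It has bounds $a_i\le\xi_i\le b_i$, with $a_i,b_i\in g_i\mathbb Z$, and inequalities
$$\alpha(\xi_i)\le\beta(\xi_j)+\gamma(\xi_k),\tag{5}$$
each with its own ramps. We call $i$ the head of (5).

The period $2g$ accounts for ties to even. Since $0\le\alpha(g)-\alpha(0)\le2g$, every ramp satisfies
$$\bigl|\alpha(s)-\alpha(t)-(s-t)\bigr|\le g.\tag{6}$$
Property (J) holds for (5), so a feasible grid system has a greatest solution.

### 4.1 Inequalities with Two Unknowns

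A *link* between $\xi_i$ and $\xi_j$ is a relation $L\subseteq g_i\mathbb Z\times g_j\mathbb Z$ with three properties:

- It is closed under decreasing its first entry and increasing its second.
- It is invariant under adding $\pm2\max(g_i,g_j)$ to both entries.
- For some *offset* $C$, we have $s\le t-C\Rightarrow(s,t)\in L\Rightarrow s\le t+C$.

We allow $i=j$. Every inequality $\alpha(\xi_i)\le\beta(\xi_j)+c$ is a link. By periodicity, two thresholds represent a link: the extreme admissible values of the finer unknown when the coarser one equals $0$ or its own step.

**Example 2.** Let $t\le2^K-1$ be an integer. For $0\le h<K$, let $u_h\in2^{h+1}\mathbb Z$ satisfy
$$u_h\le t-2^h-1,\qquad t\le u_h+3\cdot2^h-1 .$$
The $h$th cycle excludes exactly the values $t\equiv2^h\pmod{2^{h+1}}$, so on its own it lowers $t$ by at most 1. Together the cycles lower $t$ to $0$. Accelerating one cycle at a time therefore still takes exponential time.

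**Proposition 2 (Solving links.)** *Given links and an upper bound $b$, one can compute their greatest solution $\xi\le b$, or determine that there is none, in polynomial time.*

*Proof.* Intersect parallel links, so that there is at most one for each ordered pair. We eliminate an unknown $\xi_v$ of least step. Its link with itself, if present, confines it to a union $D$ of classes modulo $2g_v$. Otherwise let $D=g_v\mathbb Z$. If $D$ is empty, there is no solution.

Fix the other unknowns. The links $L_{iv}$ then give lower bounds on $\xi_v$, while the links $L_{vj}$ and $b_v$ give upper bounds. An element of $D$ meets all these bounds exactly when each pair of one lower and one upper bound admits an element of $D$. Pairing $L_{iv}$ with $b_v$ gives an upper bound on $\xi_i$. Pairing it with $L_{vj}$ gives the relation
$$\{\,(s,t)\mid \exists u\in D:\ (s,u)\in L_{iv},\ (u,t)\in L_{vj}\,\}.$$

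This relation is again a link. It is monotone, and $2\max(g_i,g_j)$ is a common period of $L_{iv}$, $L_{vj}$ and $D$, because $g_v$ divides $g_i$ and $g_j$. If the old offsets are at most $C$, the new one is at most $2C+2g_v$.

We have thus described the exact projection of the solution set by links and upper bounds. Solve it recursively, and give $\xi_v$ the largest value in $D$ allowed by its upper bounds. Those bounds are nondecreasing in the other unknowns, so the result is the greatest solution.

There are $O(n^3)$ pairings in all. The estimate on offsets keeps all numbers of polynomial length, and each threshold can be found by bisection. ∎

### 4.2 Inequalities with Three Unknowns

Algorithm 1 freezes each operand of (5) in turn at its current upper bound, and solves all the resulting links together. Put
$$W=\max\Bigl(2,\ \max_i\frac{b_i-a_i}{g_i}\Bigr),\qquad N=(n+1)\bigl(n\lceil1+8n\ln W\rceil+1\bigr).$$

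> **Algorithm 1.** Greatest solution of a grid system.
>
> **Require:** a grid system with bounds $a\le b$.
>
> **Ensure:** its greatest solution, or *none* if it is infeasible.
>
> 1. Set $\nu^0:=b$.
> 2. For $q=0,\dots,N-1$:
>    - Replace each inequality (5) by the two links $\alpha(\xi_i)\le\beta(\xi_j)+\gamma(\nu^q_k)$ and $\alpha(\xi_i)\le\beta(\nu^q_j)+\gamma(\xi_k)$.
>    - Let $\nu^{q+1}$ be the greatest solution of these links below $\nu^q$.
>    - If it does not exist, or $\nu^{q+1}\not\ge a$, return *none*.
>    - If $\nu^{q+1}=\nu^q$, return $\nu^q$.
> 3. Return *none*.

**Theorem 1.** *Algorithm 1 is correct and runs in polynomial time. It makes $O(n^3\log W)$ iterations.*

*Proof.* The running time follows from Proposition 2. A returned vector is a solution, so the answer is correct for infeasible systems.

Suppose that the greatest solution $\xi^*$ exists. If $\xi^*\le\nu^q$, then $\xi^*$ satisfies the links of iteration $q$. Hence all iterates exist and dominate $\xi^*$, and a stationary iterate equals $\xi^*$. It remains to show that one of the first $N$ iterations is stationary. Put $\varepsilon=1/(8n)$.

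*Claim.* During any $n+1$ consecutive nonstationary iterations, some distance $\nu_i-\xi_i^*$ falls below $1-\varepsilon$ times its value at their start.

Each distance is a multiple of $g_i$ and is initially at most $Wg_i$. It can therefore fall in this way at most $1+8n\ln W$ times. So the claim implies the theorem.

Suppose that the claim fails for iterations $q_0,\dots,q_0+n$. Let $\rho_i=\nu_i^{q_0}-\xi^*_i$. Every value $t$ between the first and last values of $\nu_i$ in this period satisfies
$$(1-\varepsilon)\rho_i\le t-\xi_i^*\le\rho_i .$$
Call $i$ *active* if $\nu_i$ changes in this period. In that case $g_i\le\varepsilon\rho_i$, so (6) gives, for every ramp $\alpha$ on $g_i\mathbb Z$,
$$(1-2\varepsilon)\rho_i\le\alpha(t)-\alpha(\xi_i^*)\le(1+\varepsilon)\rho_i .$$
For inactive $i$ we use only $\alpha(t)-\alpha(\xi_i^*)\ge0$.

Put $\rho'_i=\rho_i$ for active $i$, and $\rho'_i=0$ otherwise. Suppose that values in these ranges violate an inequality (5) whose head is active. Subtracting the same inequality at $\xi^*$, where it holds, gives
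$$\rho'_j+\rho'_k<\lambda\rho_i,\qquad\text{where }\lambda=\frac{1+\varepsilon}{1-2\varepsilon}\le1+\frac1{2n}.\tag{7}$$

Let $C_q$ be the set of coordinates changed in iteration $q$, and let $\mu_q=\min_{i\in C_q}\rho_i$. We show that $\mu_{q-1}<\mu_q$ for $q_0<q\le q_0+n$.

For the analysis only, carry out iteration $q$ by elementary moves. Start at $\xi=\nu^q$ and, while some link is violated, lower its head by one grid step. By (J), this process never passes below $\nu^{q+1}$, so it ends exactly there.

Consider the first move of some $i\in C_q$. By symmetry, we may assume that it is caused by a link $\alpha(\xi_i)\le\beta(\xi_j)+\gamma(\nu_k^q)$. There are two cases.

- *Coordinate $j$ has already moved in this iteration.* Then $j\in C_q$, its first move precedes that of $i$, and $\rho_j<\lambda\rho_i$ by (7).
- *Coordinate $j$ has not yet moved.* Then $\alpha(\nu_i^q)>\beta(\nu_j^q)+\gamma(\nu_k^q)$. But $\nu^q$ satisfies both links of the previous iteration:
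$$\alpha(\nu^q_i)\le\beta(\nu^q_j)+\gamma(\nu^{q-1}_k),\qquad \alpha(\nu^q_i)\le\beta(\nu^{q-1}_j)+\gamma(\nu^q_k).$$
Hence both $j$ and $k$ belong to $C_{q-1}$, and (7) gives $2\mu_{q-1}<\lambda\rho_i$.

Start from a coordinate that attains $\mu_q$, and follow the first case backward. After at most $n-1$ steps we reach the second case. Therefore
$$2\mu_{q-1}<\lambda^n\mu_q<2\mu_q .$$
Thus $\mu_{q_0},\dots,\mu_{q_0+n}$ are $n+1$ distinct members of $\{\rho_1,\dots,\rho_n\}$, which is impossible. ∎

## 5 Propagation for Additive Systems

### 5.1 Reducing the Range of Exponents

**Proposition 3 (Exponent compression.)** *Finding the greatest solution of a set of rules below $b$, if any, reduces in polynomial time to the case in which all finite numbers of all formats are integers of polynomial length.*

The reason is that every exponent in the greatest solution lies near an exponent occurring in the input. The proof is in Appendix A. For the rest of this section, we assume that this reduction has been made.

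### 5.2 Segments

Call a value *special* if it is $\pm0$, $\pm\infty$, $\pm f_{\max}$, a power of two of either sign, or $\pm c$ for a constant $c$ of a test. Cut each format into *segments*. Each special value is a segment by itself, and each maximal run of other values is an *ordinary* segment.

There are polynomially many segments, and negation permutes them. An ordinary segment consists of consecutive multiples of a power of two $g$. For each of its elements $x$, the neighbors $x\pm g$ are finite, nonzero and of the same sign as $x$.

**Proposition 4 (Rules within segments.)** *Suppose that $a\preccurlyeq b$ and that $a_i,b_i$ lie in the same segment for every $i$. Then one can compute the greatest solution of a set of rules in $[a,b]$, or determine that there is none, in polynomial time.*

*Proof.* We show that, on a product of segments, each test is either constant or equivalent to
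$$\beta_1(t_1)+\beta_2(t_2)+\beta_3(t_3)\ge0,\tag{8}$$
where each $\beta_h$ is a ramp or a constant, and is a constant if $t_h$ is special. The disjuncts $t_h\succcurlyeq c$ are constant on segments, so they need no further attention.

Consider the test $x\preccurlyeq f(t_2,t_3)$, with $x=-t_1$. If an operand is infinite, or both are zeros, then $f$ is a fixed special value and the test is constant. Otherwise $f(t_2,t_3)=\varphi(t_2+t_3)$ for a nondecreasing function $\varphi$ on $\mathbb Z$. Here $\varphi(s)$ is the minimum or maximum of $[s]_r$ over $r\in S$, with the sign convention for exact cancellation at $s=0$.

If $x$ is special, then $x\preccurlyeq\varphi(s)$ holds always, never, or exactly when $s\ge\theta$ for a constant $\theta$.

If $x$ ranges over an ordinary segment of step $g$, then $\varphi(x-g)=x-g$ and $\varphi(x)=x$. So the condition is $s\ge\theta(x)$, with $x-g<\theta(x)\le x$. Since $S$ and the sign of $x$ are fixed, rounding between $x-g$ and $x$ depends only on $s-x$ and on the parity of $x/g$. Hence $\theta(x)-x$ depends only on that parity, and $\theta$ extends to a ramp. The map $t\mapsto-\theta(-t)$ is also a ramp, which gives (8). In both cases the thresholds can be found by bisection.

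The test $f(-t_2,-t_3)\preccurlyeq t_1$ is symmetric. The test $-t_1\lhd t_2$ is constant if one argument is infinite or both are zeros. Otherwise it reads $t_1+t_2\ge0$ or $t_1+t_2\ge1$.

Discard the rules that are always true, and stop if one is always false. Substituting $-\xi_i,\xi_j,\xi_k$ in (8) puts each remaining rule in the form (5). Constant terms are expressed as ramps of one extra unknown fixed at $0$. Theorem 1 now applies, with $W\le2^p$ for the largest precision $p$. ∎

### 5.3 Moving Between Segments

Suppose that the segments containing the current bounds hold no solution. Then some bound must leave its segment, but Proposition 4 does not say which. Algorithm 2 finds one by discarding the rules one at a time. It compensates for each discarded rule by a sound reduction of the bound on its head.

> **Algorithm 2.** Greatest solution of a set of rules.
>
> **Require:** a set $\Sigma$ of rules and a vector $b$.
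>
> **Ensure:** the greatest solution of $\Sigma$ below $b$, or *none* if there is no such solution.
>
> 1. For each $i$, let $a_i$ be the least element of the segment of $b_i$.
> 2. If $\Sigma$ has a solution in $[a,b]$, return the greatest one.
> 3. Set $\Sigma':=\Sigma$. While $a\preccurlyeq b$:
>    - Remove a rule from $\Sigma'$, and let $i$ be its head.
>    - If $\Sigma'$ now has solutions in $[a,b]$, let $t$ be the least $i$th coordinate among them. Return *none* if $t=-\infty$, and otherwise set $b_i:=\operatorname{pred}(t)$.
> 4. Go to step 1.

**Theorem 2.** *Algorithm 2, preceded by the reduction of Proposition 3, is correct and runs in polynomial time.*

*Proof.* We maintain two invariants:

1. Every solution of $\Sigma$ below the initial bound is below the current $b$.
2. At the start of each round of step 3, $\Sigma'$ has no solution in $[a,b]$.

The second invariant holds on entering step 3, and it is preserved by the minimality of $t$.

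For the first, consider a round that removes a rule $P$ with head $i$ and finds a value $t$. Let $\eta\in[a,b]$ solve the remaining rules, with $\eta_i=t$. Suppose that some solution $\xi\preccurlyeq b$ of $\Sigma$ has $\xi_i\succcurlyeq t$. Then $\xi\vee\eta$ lies in $[a,b]$ and solves the remaining rules. It agrees with $\xi$ in coordinate $i$, so it also satisfies $P$, by (J). This contradicts the second invariant. Hence $\xi_i\prec t$ for all solutions $\xi\preccurlyeq b$ of $\Sigma$. This justifies both the update and the answer *none*.

If step 2 succeeds, the greatest solution below $b$ dominates a vector of $[a,b]$, so it lies in $[a,b]$ itself. By the first invariant, the correct vector is returned.

The second invariant implies that $\Sigma'$ is nonempty whenever a round starts. So step 3 ends after at most $|\Sigma|$ rounds, either with an answer or with some $b_i$ in a lower segment. The number of executions of step 1 is therefore at most the total number of segments of all unknowns. Each feasibility question is answered by Proposition 4, and $t$ is found by bisection on $b_i$ with $O(p)$ such questions. ∎

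Together with Section 3, this proves the main result.

**Theorem 3 (The fixpoint of propagation.)** *Given an additive system with initial box $B$, one can compute $Q(B)$ in deterministic polynomial time.*

## 6 Applications to Program Analysis

### 6.1 Rounded Octagonal Constraints

The result of a sum is *private* if it is a constant, or a variable that occurs nowhere else. An additive system is *octagonal* if each sum has a private result or a constant operand. This class contains the assignments $x=\pm y\boxplus_S c$, the guards $(\pm y\boxplus_S\pm z)\in[c,c']$ and all comparisons of Definition 2.

For such systems, interval splitting never needs to backtrack beyond one level. The scheme is the one known for 2-SAT and for integer inequalities in two variables [5, 10]. Theorem 3 makes each of its steps polynomial.

**Theorem 4.** *Satisfiability of octagonal systems is decidable in polynomial time. For a satisfiable system, a solution and the extreme values of each variable over all solutions can also be computed in polynomial time.*

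*Proof.* Fix a box $B$. We view each constraint as a relation between two positions.

- A comparison is already such a relation.
- A sum with private result relates $y$ and $z$ by the right side of (1), together with the exclusion of the two invalid pairs.
- Any other sum has a constant operand $c$, and relates $x$ and $y$ by $\operatorname{lo}(y,c)\preccurlyeq x\preccurlyeq\operatorname{hi}(y,c)$.

Each relation is an intersection of *monotone* relations, by which we mean relations closed upward or downward in each coordinate. In a quiescent box $B'\subseteq B$, the endpoints of both positions have partners within $B'$. In the first two cases this is (Q1). In the third, (2) and (3) show that $(x_u,y_u)$ and $(x_\ell,y_\ell)$ belong to the relation.

Take a solution in $B$, and move each nonprivate variable to the nearest point of its interval in $B'$. We claim that every monotone relation remains satisfied. After reversing orders if necessary, the relation is closed upward in both coordinates. Let $U,V$ be their intervals in $B'$. If neither coordinate decreases, there is nothing to prove. If, say, the first decreases, it becomes $\max U$. Since $\min V$ has a partner in $U$, every pair $(\max U,v)$ with $v\in V$ is in the relation. This proves the claim. The private results can then be chosen anew within their intervals in $B$.

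Now replace the initial box by its fixpoint, and stop if that is empty. Given the current quiescent box $B$, split the interval of a nonprivate variable into two parts of nearly equal cardinality, obtaining $B_1$ and $B_2$. If $Q(B_1)=Q(B_2)=\varnothing$, then $B$ has no solution. Otherwise continue with any nonempty $B'=Q(B_h)$. By the claim, a solution in $B$ yields one in $B_h$, and hence one in $B'$.

After polynomially many splits, all nonprivate variables are fixed. The relations then hold, which gives a solution. Extreme values are found by bisection on the initial intervals. ∎

### 6.2 Interval Analysis Without Widening

Consider unknown floating-point intervals, possibly empty, subject to inclusions
$$X\supseteq[c,c'],\qquad X\supseteq Y\cap[c,c'],\qquad X\supseteq\operatorname{hull}(Y\boxplus_S\pm Z).$$
The constants are in the format of $X$, as is $Y$ in the second form. The hull is that of (Q2). Each inclusion may be conditional on the nonemptiness of specified unknowns. These inclusions express the interval analysis of the non-NaN values of programs with arbitrary loops, additions, subtractions and guards against constants.

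**Theorem 5.** *The least solution of such a system is computable in polynomial time.*

*Proof.* We maintain a set of *enabled* inclusions, regarded as unconditional, and their least solution $I$. Initially none is enabled and all intervals are empty.

Suppose that another inclusion has true conditions and a nonempty right side at $I$. Enable it, and enlarge its left side in $I$ to contain that right side. Every solution of the new enabled set contains the enlarged $I$. Unknowns that are still empty occur in no enabled inclusion, so they can be ignored.

For intervals containing $I$, the three forms of enabled inclusion amount to the following conditions on upper endpoints:
$$x_u\succcurlyeq c',\qquad (x_u\succcurlyeq y_u\ \text{ or }\ x_u\succcurlyeq c'),\qquad \operatorname{hi}(y_u,z_u)\preccurlyeq x_u .$$
Here $z_u$ is the upper endpoint of $\pm Z$, and the conditions on lower endpoints are symmetric. All of these are rules in the unknowns $-v_u$ and $v_\ell$. Their greatest solution corresponds to the least intervals, so Theorem 2 gives the new $I$.

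By induction, the least solution of the whole system contains $I$ and satisfies every enabled inclusion. When nothing more can be enabled, $I$ solves the whole system, and is therefore its least solution. Each inclusion is enabled at most once. ∎

## 7 The Limits of Tractability

In this section all operations round to nearest. They use one format, with $e_{\max}\ge2p$ and $e_{\min}=1-e_{\max}$. Variables whose intervals are not specified range over all finite numbers.

A *chain* is a sequence of constraints $v'=v\boxplus c$, each adding a constant to the previous variable. By (2) and (3), a quiescent box has $v'_u=v_u\boxplus c$. Thus *upper endpoints obey the equations of every chain*.

Chains can round to a grid by a familiar device. Let $g\ge1$ be a power of two, $H=3\cdot2^{p-2}g$, and $|s|\le2^{p-2}$. In the absence of overflow,
$$\operatorname{near}_g(s)=(s\boxplus H)\boxplus(-H)$$
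is a multiple of $g$ nearest to $s$. For an integer $u$ with $|u|+g\le2^{p-2}$, it follows that
$$\lfloor u\rfloor_g:=g\lfloor u/g\rfloor=\operatorname{near}_g\bigl(u-(g-1)/2\bigr).$$
No tie occurs here.

### 7.1 Optimal Filtering of Results

On the integers, every point between the extreme sums of two intervals is itself a sum. Quiescence and hull consistency then coincide. For floating-point numbers, the small difference seen in Example 1 changes the complexity.

**Theorem 6.** *Deciding whether the initial box of an additive system contains a hull-consistent box is NP-complete. This holds already for round-to-nearest additions in a single format, with no comparisons.*

*Proof.* A box, together with a support for each endpoint, is a certificate. For hardness, we reduce from graph 3-colorability [11]. Let the vertices be $0,\dots,k-1$, put $T=16^k$, and take $p=4k+8$.

*Encoding colors.* Let $s\in[-2T,-T]$ and $t=\operatorname{near}_1(s)$. Vertex $v$ is assigned the digit $d_v=\lfloor t/16^v\rfloor\bmod8$. The colors are $c\in\{1,4,6\}$. To each we associate the set $A_c=\{\,d\mid(d+c)\bmod8\ge4\,\}$, so that
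$$A_4=\{0,1,2,3\},\qquad A_1=\{3,4,5,6\},\qquad A_6=\{6,7,0,1\}.$$
These sets cover all digits. The digits $2$, $4$ and $7$ belong only to $A_4$, $A_1$ and $A_6$, respectively.

Put $g_v=4\cdot16^v$. For each $v$ and $c$, use chains from $t$ to compute
$$x_{v,c}=\lfloor t+c\,16^v\rfloor_{g_v},\qquad \tau_{v,c}=\lfloor t+c\,16^v\rfloor_{2g_v}+(4-c)16^v .$$
Both values lie in $(-3T,0)$, and $\tau_{v,c}$ is a multiple of $16^v$. From the definitions,
$$x_{v,c}/g_v\text{ is odd}\iff d_v\in A_c\iff t\ge\tau_{v,c}.\tag{9}$$

*Encoding edges.* Take an edge $v<v'$ and a color $c$. Write $g=g_v$, $L=2^pg$, $x=x_{v,c}$ and $\tau=\tau_{v',c}$. Introduce fresh variables $y\in[L/2,2L]$ and $z\in[-2L,-L]$, with the constraints
$$z=\tau\boxplus(-L),\qquad x=y\boxplus z .$$
The floating-point numbers in $[L/2,L]$ are the multiples of $g$, and those in $[L,2L]$ are the multiples of $2g$. Since $2g$ divides $\tau$, the first sum is exact.

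*From a hull-consistent box to a coloring.* Give all chain variables their upper endpoints, so that (9) holds. Take a support $(x,y',z')$ of this value of $x$ in the edge constraint. Then $z'\le\tau-L$, and $2g$ divides $z'$. The sum $y'+z'$ is a multiple of $g$. Its magnitude is below $L$, because it rounds to $x$. Hence $x=y'+z'$ exactly.

Suppose that $d_v\in A_c$. Then $x/g$ is odd, so $y'/g$ is odd, which forces $y'<L$. Hence $x<\tau$. Both are multiples of $g$, so
$$t<t+c\,16^v<x+g\le\tau .$$
By (9), $d_{v'}\notin A_c$. Giving each vertex $v$ any color $c$ with $d_v\in A_c$ therefore yields a proper coloring.

*From a coloring to a hull-consistent box.* Choose $d_v\in\{2,4,7\}$ according to the color of $v$, and put $s=t=-2T+\sum_v d_v16^v$. Evaluate the chains. For each edge and color, put $y=L+x-\tau$. This is a multiple of $g$ in $[L/2,2L]$, and we must check that it is representable.

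If $d_v\notin A_c$, then $2g$ divides $y$, which suffices. Otherwise $d_{v'}\notin A_c$, so $t<\tau$ by (9). Adding $c\,16^v$ to $t$ produces no carry in base 16, since $d_v+c\le13$. As $\tau$ is a multiple of $16^{v'}$, we get $x\le t+c\,16^v<\tau$. Thus $y<L$, and $y$ is again representable.

We have constructed a solution, and a solution is a hull-consistent box. ∎

### 7.2 Multiplication by Two

Definition 3 applies equally to a constraint $x=y\boxdot2$, where $\boxdot$ is floating-point multiplication.

**Theorem 7.** *If additive systems may also contain constraints $x=y\boxdot2$, then deciding whether $Q(B)\ne\varnothing$ is NP-complete, already for round-to-nearest in a single format.*

*Proof.* A certificate consists of a box, the supports required by (Q1), and, for each operation, two operand pairs whose results enclose $X$.

For hardness we use Lagarias's theorem [14], in the form of [6, Theorem 1]. It states that feasibility is NP-complete for bounded integer variables subject to inequalities $b\,x_j\le a\,x_i+c$, where $a,b\ge0$ and $c$ are integers. Inequalities with a zero coefficient are bounds or are trivial, so assume $a,b\ge1$.

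Fix one inequality. Put $u=a\,x_i+c$, and let the integer $U$ bound $|u|$. Choose a power of two $K>2bU$, and let $A=\lceil K/b\rceil$. Then
$$Ku/b\le Au+U\le Ku/b+2U<K(u+1)/b .$$
For integers, $b\,x_j\le u$ is therefore equivalent to $Kx_j\le Au+U$. So we may assume that every inequality has the form $2^hx_j\le a\,x_i+c$.

Choose a polynomially large $p$ such that all integers arising below have magnitude at most $2^{p-2}$. Represent $x_i$ as $\operatorname{near}_1(s_i)$, where $s_i$ has the bounds of $x_i$. Compute $2^hx_j$ by $h$ multiplications by 2. Compute $a\,x_i+c$ by $O(1+\log a)$ additions, and compare the two results by $\le$. An integer solution gives a quiescent box consisting of one point.

Conversely, take a quiescent box. The upper endpoints $\bar x_i$ of the $x_i$ are integers within the given bounds, since they obey the chains. By (Q1) and monotonicity, the upper endpoint of each left side is at least $2^h\bar x_j$. By (2), that of the right side is at most $a\,\bar x_i+c$. The comparison holds between these two upper endpoints, so the $\bar x_i$ solve the integer system. ∎

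## 8 Discussion and Conclusion

For additions, subtractions and order comparisons, slow convergence can be avoided without any loss of precision. The exact limit of propagation is computable in polynomial time, under all IEEE 754 rounding modes considered in [3] and under uncertainty about them.

Theorem 6 qualifies the search for ever stronger filters. Optimal inverse projections are compatible with a tractable fixpoint. Also requiring attainable endpoints for each result is not, unless $\mathrm P=\mathrm{NP}$.

These statements concern growth in both the size of the system and the word length. Our polynomial has high degree, and we have not implemented the algorithm. A solver could nevertheless use ordinary passes first and call Algorithm 2 only when they converge slowly, since this does not change the limit.

We leave open whether the fixpoint remains tractable when a fixed number of multiplications by constants is allowed.

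## A Proof of Proposition 3

Let $p$ be the largest precision, and put $d=p+4$. The *exponent* of a finite nonzero $t$ is $e(t)=\lfloor\log_2|t|\rfloor$. The *anchors* are:

- the exponents of the finite nonzero entries of $b$ and constants of tests;
- $e(f_{\min})$, $e_{\min}$ and $e_{\max}$, for each format.

**Rescalings.** Let $E$ be a finite set of integers containing the anchors. Call an increasing map $\sigma\colon E\to\mathbb Z$ *admissible* if each difference between consecutive elements of $E$ is either preserved, or is at least $d$ both before and after applying $\sigma$.

Such a map acts on numbers with exponent in $E$ by
$$t\mapsto t\,2^{\sigma(e(t))-e(t)},$$
and it fixes zeros and infinities. It acts on a format by keeping the precision and replacing $e_{\min},e_{\max}$ by their images. In this way it transforms the whole instance.

Differences smaller than $d$ are preserved, so subnormal numbers keep their position relative to $e_{\min}$. Hence $\sigma$ is a bijection from the values of a format with exponent in $E$ to the values of the new format with exponent in $\sigma(E)$. It preserves order, negation, parity of significands, $f_{\min}$ and $f_{\max}$. The gaps between a number and its finite neighbors are scaled together with that number.

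**Rescalings preserve tests.** Only comparisons of a rounded sum $y\boxplus_r z$ with a value $x$ need an argument. If an operand is infinite, or both are zeros, the claim is immediate.

Otherwise, define the *breakpoints* of a finite nonzero $x$ to be $x$, its two neighbors, and the midpoints between $x$ and these neighbors. An infinite neighbor is replaced by $\pm2^{e_{\max}+1}$. For a zero use the breakpoints of $\pm f_{\min}$, and for an infinity those of $\pm f_{\max}$. The comparison is determined by:

- the mode $r$;
- the sign and parity of $x$, and whether it is zero, infinite or $\pm f_{\max}$;
- the signs of $y+z-m$ for the breakpoints $m$ of $x$.

Only the last item could change. Each nonzero term of $y+z-m$ is attached to an exponent $e\in E$: that of $y$, that of $z$, or that of the number whose breakpoint is $m$. The term is a multiple of $2^{e-p-1}$, has magnitude at most $2^{e+1}$, and is scaled by $2^{\sigma(e)-e}$.

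Split $E$ into blocks at the differences that are at least $d$, and group the three terms by block. The sum within each block is scaled by a single positive factor. Consider the highest block with a nonzero sum, if there is one, and let $e$ be the least exponent attached to its terms. Its sum has magnitude at least $2^{e-p-1}$. The terms in lower blocks total at most
$$2\cdot2^{e-d+1}=2^{e-p-2}$$
in magnitude. So this block determines the sign of $y+z-m$. The same estimates hold after rescaling, and the sign is preserved.

Thus $\sigma$ is an order-preserving bijection between the solutions of the original instance with exponents in $E$ and those of the transformed instance with exponents in $\sigma(E)$.

**The greatest solution stays near the anchors.** Suppose that the greatest solution $\xi^*$ exists. Let $E$ consist of the anchors and the exponents of $\xi^*$, and split $E$ at the differences greater than $d$.

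Suppose that some piece contains no anchor. Shifting that piece by $+1$ or by $-1$ is admissible and leaves the instance unchanged. Both shifts therefore produce solutions below $b$. One of them increases a coordinate, by doubling a positive value or halving a negative one. This contradicts the maximality of $\xi^*$. Hence every piece contains an anchor, and every exponent of $\xi^*$ is within $nd$ of an anchor.

**The reduction.** Now let $E$ be the set of all integers within $nd$ of an anchor. Let $\sigma$ send $\min E$ to $0$, shorten every consecutive difference greater than $d$ to $d$, and preserve the others. The set $\sigma(E)$ contains all integers within $nd$ of the new anchors.

The preceding argument applies to both instances. So one has a solution if and only if the other does, and their greatest solutions correspond under $\sigma$. All new anchors lie between $0$ and $d\,|E|$, which is polynomially bounded. Since $e(f_{\min})$ and $e_{\max}$ are anchors for every format, all finite values of the new formats are integers of polynomial length. ∎
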